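# Lower Bounds for the Proximal Sampler with Adaptive Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adaptive proximal sampler of Yuan, Fan, Liang and Chen (2025), which samples from $\exp(-f)$ without knowing the smoothness of $f$ by shrinking its step size until a local test passes. Its authors hypothesized a complexity similar to that of the tuned proximal sampler, which is polylogarithmic in the accuracy $1/\varepsilon$. We show that this fails. Consider strongly log-concave targets with large condition number $\kappa$ in dimension $d\ge2$. With an exactly evaluated test and an untuned initial step size, the worst-case iteration complexity is $\kappa\sqrt d/\varepsilon$ up to logarithmic factors. With a finite-sample test and a small tolerance, the error after $K$ iterations is not $O(1/K)$ on *any* smooth strongly log-concave target whose largest Hessian eigenvalue is non-constant. Finally, we consider the variant that can also increase its step size, with an exact test and reducing ratio at most $0.9$. We construct a non-log-concave target satisfying a Poincaré inequality on which it escapes to infinity. All three negative results persist when the conditionals are sampled exactly.

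## 1 INTRODUCTION

Guarantees for Markov chain Monte Carlo (MCMC) usually prescribe a step size in terms of a smoothness constant that the user does not know. In optimization, backtracking removes this requirement at almost no cost. In sampling, a step size that changes in response to the current position also changes the law of that position. This work measures the resulting cost for the proximal sampler.

The proximal sampler (Lee et al., 2021; Chen et al., 2022) alternates between the two conditionals of $\exp(-f(x)-\|x-y\|^2/2\eta)$. With the rejection loop of Fan et al. (2023) and a tuned step size $\eta$, it reaches total variation error $\varepsilon$ on strongly log-concave targets in $\kappa\sqrt d\,\mathrm{polylog}(\kappa d/\varepsilon)$ iterations.

Yuan et al. (2025) select $\eta$ by testing the sub-exponential norm of a local random variable. Their Algorithm 3, which we call the *decreasing sampler*, only shrinks the step size. They prove that it converges asymptotically when the test is exact and the tolerance tends to zero. They leave the rate open and hypothesize that it resembles the tuned rate. Their Algorithm 5, which we call the *two-way sampler*, can also enlarge the step size. It is the basis of their experiments and comes with no guarantee.

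We prove the following.

- **The worst-case rate.** With an exact test and an untuned initial step size, the decreasing sampler needs $\widetilde\Theta(\kappa\sqrt d/\varepsilon)$ iterations on strongly log-concave targets, for $d\ge2$ and $\kappa$ above a constant (Theorems 4.2 and 4.3). The hypothesis is therefore correct for $\kappa$ and $d$, and exponentially far off for $\varepsilon$.
- **A lower bound for individual targets.** With a finite-sample test and a small enough tolerance, its error is not $O(1/K)$ on any smooth strongly log-concave target whose largest Hessian eigenvalue varies (Theorem 4.4). This holds even if the initial point is an exact sample.
- **Divergence.** With an exact test, any tolerance and any reducing ratio at most $0.9$, the two-way sampler runs to infinity at linear speed on some smooth non-log-concave target on $\mathbb R^3$ (Theorem 5.1).

To our knowledge, no rate or lower bound was previously known for either sampler. Appendix A.1 discusses related results and the origins of our tools.

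Section 3 recalls the algorithms, Section 4 analyzes the decreasing sampler, and Section 5 treats the two-way sampler.

## 2 PRELIMINARIES

The target is $\pi\propto\exp(-f)$ on $\mathbb R^d$.

**Assumption 2.1.** The potential $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz.

If $f$ is also $\alpha$-strongly convex, we write $\kappa=L/\alpha$ and denote its minimizer by $x^*$. The Poincaré constant $C_P$ is the smallest number with $\mathrm{Var}_\pi\psi\le C_P\mathbf E_\pi\|\nabla\psi\|^2$ for all smooth $\psi$. The total variation distance TV takes values in $[0,1]$, and $\gamma_\eta=\mathcal N(0,\eta\mathbf I)$.

The exact proximal kernel $P_\eta$ draws $y\sim\mathcal N(x,\eta\mathbf I)$ and then draws from the density proportional to $\exp(-f(\cdot)-\|\cdot-y\|^2/2\eta)$. It leaves $\pi$ invariant.

**Theorem 2.2** (Theorems 1 and 4 in Chen et al. (2022)). *If $f$ is $\alpha$-strongly convex, then $W_2(pP_\eta,\pi)\le W_2(p,\pi)/(1+\alpha\eta)$. If $C_P<\infty$, then $\chi^2(pP_\eta\|\pi)\le\chi^2(p\|\pi)/(1+\eta/C_P)^2$.*

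In the strongly convex case, $\mathbf E_\pi\|x-x^*\|^2\le d/\alpha$. Since $\mathrm{TV}(\mathcal N(x,\eta\mathbf I),\mathcal N(x',\eta\mathbf I))\le\|x-x'\|/(2\sqrt\eta)$, we obtain for $m\ge1$

$$\mathrm{TV}(P_\eta^m(x,\cdot),\pi)\le\frac{\|x-x^*\|+\sqrt{d/\alpha}}{2\sqrt\eta}\,(1+\alpha\eta)^{1-m}.\tag{1}$$

## 3 ADAPTIVE PROXIMAL SAMPLER REVISITED

### 3.1 The inner loop

The *center* of a pair $(y,\eta)$ is a solution $u$ of $u+\eta\nabla f(u)=y$. We assume it is computed exactly. It is unique for all targets and step sizes used in our theorems. For independent $\xi,\xi'\sim\gamma_\eta$, define

$$g_u(\xi)=f(u+\xi)-f(u)-\langle\nabla f(u),\xi\rangle,\qquad G=g_u(\xi')-g_u(\xi).$$

The inner loop returns $u$ plus a displacement with law $\nu$, where

$$\frac{d\nu}{d\gamma_\eta}(\xi)\propto\begin{cases}e^{-g_u(\xi)}&\text{for the exact loop},\\ \mathbf E[\min(e^G,2)\mid\xi]&\text{for the rejection loop.}\end{cases}$$

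The exact loop implements $P_\eta$. The rejection loop is Algorithm 1 in Yuan et al. (2025).

### 3.2 Selection of the step size

Fix a tolerance $\zeta\in(0,1)$ and a reducing ratio $r\in(0,1)$, and put

$$\delta=1/\log_2(6/\zeta)<1/2.$$

Let $D=\inf\{t>0:\mathbf Ee^{|G|/t}\le2\}$ be the sub-exponential norm of $G$. The *exact test* at $(y,\eta)$ passes if $D\le\delta$, that is, if $\mathbf Ee^{|G|/\delta}\le2$. The *$n$-sample test* passes if $\frac1n\sum_{i=1}^ne^{|G_i|/\delta}\le2$ for fresh independent copies $G_i$ of $G$.

**Algorithm 1:** Adaptive proximal samplers (Algorithms 2, 3 and 5 in Yuan et al. (2025))

```
Input: f, initial step size η_0, initial point x_0, deterministic y_0
for k = 1, 2, ... do
    η ← η_{k-1} (decreasing sampler)  or  η ← η_{k-1}/r (two-way sampler)
    while the test at (y_{k-1}, η) fails do  η ← rη
    η_k ← η
    Sample y_k from N(x_{k-1}, η_k I)
    Sample x_k with the inner loop at (y_k, η_k)
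```

We write $p_k$ for the law of $x_k$ and call $\{\eta_0r^j\}$ the *grid*. Parts (a)–(c) of the next lemma restate estimates of Fan et al. (2023) and Yuan et al. (2025).

**Lemma 3.1.** *For every center $u$ and step size $\eta$:*

*(a) $D\le8L\eta\sqrt d$.*

*(b) If $D\le1/2$, the outputs of the two loops differ by at most $2^{1-1/D}$ in TV.*

*(c) The rejection loop satisfies $\nu\le4\gamma_\eta$.*

*(d) If $D\le\delta$, the $n$-sample test fails with probability at most $2^{1-\delta/D}$.*

*Proof.* See Appendix A.2. □

## 4 CONVERGENCE ANALYSIS

This section concerns the decreasing sampler.

### 4.1 An upper bound

The step size changes only a few times, but a change can occur arbitrarily late. The following general result shows that a change is unlikely to fall just before a prescribed time. It makes no assumption on what happens during a change.

**Proposition 4.1.** *Let $(X_k,\ell_k)$ be a time-homogeneous Markov chain in which the level $\ell_k\in\{0,\dots,I\}$ is nondecreasing. Suppose that*

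$$\widetilde Q_\ell(x,\cdot):=\Pr(X_1\in\cdot,\ \ell_1=\ell\mid X_0=x,\ \ell_0=\ell)\le Q_\ell(x,\cdot)$$

*for $\pi$-invariant Markov kernels $Q_\ell$. For $K,m\ge1$, let $e_m=\max_{t\le K}\mathbf E\,\mathrm{TV}(Q_{\ell_t}^m(X_t,\cdot),\pi)$. Then*

$$\mathrm{TV}(\mathrm{Law}(X_K),\pi)\le4(I+1)^3\frac mK+(I+2)e_m.$$

*Proof.* We may assume $K\ge4(I+1)m$. Let $A=\{\ell_K>\ell_{K-m}\}$. The domination gives $\Pr(X_K\in\cdot,A^c)\le\mathbf E\,Q^m_{\ell_{K-m}}(X_{K-m},\cdot)$. Hence the TV distance is at most $\Pr(A)+e_m$.

Set $B=\lfloor(K-m)/(I+1)\rfloor$, so that $B-m+1\ge K/(2(I+1))$. There are at most $I$ changes of level, so one of the events $E_j=\{\ell_{jB}=\ell_{(j+1)B}\}$, $0\le j\le I$, occurs.

Fix $j$ and put $T=K-(j+1)B\ge m$. Let $F_\ell(x)$ be the probability that the chain started at $(x,\ell)$ changes level at a time in $(T-m,T]$. Using the domination on the first $m$ steps of the block,

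$$\Pr(A\cap E_j)=\mathbf E\big[\widetilde Q^B_{\ell_{jB}}F_{\ell_{jB}}(X_{jB})\big]\le e_m+\max_\ell\pi\widetilde Q_\ell^{B-m}F_\ell.$$

Since $\pi\widetilde Q_\ell\le\pi$, the measures $\pi\widetilde Q_\ell^s$ decrease in $s$. For every $0\le s\le B-m$, therefore,

$$\pi\widetilde Q_\ell^{B-m}F_\ell\le\pi\widetilde Q_\ell^sF_\ell\le\Pr\big(\text{a change in }(s+T-m,s+T]\ \big|\ X_0\sim\pi,\ \ell_0=\ell\big).$$

Sum over $s$. Each change is counted at most $m$ times on the right, so

$$\pi\widetilde Q_\ell^{B-m}F_\ell\le\frac{Im}{B-m+1}\le\frac{2I(I+1)m}K.$$

Summing over $j$ finishes the proof. □

**Theorem 4.2.** *Let $f$ be $\alpha$-strongly convex and $L$-smooth, and let $\eta_0\ge\delta/(8L\sqrt d)$. Put*

$$I=\big\lceil\log_{1/r}(8L\eta_0\sqrt d/\delta)\big\rceil,\qquad M=1+\sqrt{\alpha\eta_0}+\sqrt\alpha\,\mathbf E\|x_0-x^*\|.$$

*With the exact test and either inner loop,*

$$\mathrm{TV}(p_K,\pi)\le C\,\frac{\kappa\sqrt d}{\delta K}\,(I+1)^3\log\frac{K\kappa dM}\delta+K\zeta,$$

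*where $C$ depends only on $r$. With the $n$-sample test and the exact loop, the bound holds without the term $K\zeta$ after $\delta$ is replaced by $\delta/\log_2(2K^2)$, including in $I$.*

*Proof.* Let $\underline\eta=\eta_0r^I$. By Lemma 3.1(a), the exact test always passes at $\underline\eta$.

The call to the inner loop at $(y_k,\eta_k)$ is tested only afterwards, in iteration $k+1$. Modify the sampler so that this call uses the exact loop whenever that test passes. By Lemma 3.1(b), this changes $p_K$ by at most $K\zeta$. The modified chain $(x_k,\eta_{k+1})$ satisfies the hypothesis of Proposition 4.1 with $Q_\ell=P_{\eta_0r^\ell}$.

The displacement has second moment at most $4d\eta$. This follows from Lemma 3.1(c) for the rejection loop and from strong log-concavity of $\nu$ for the exact loop. Convexity also gives $\|u-x^*\|\le\|y-x^*\|$. Thus

$$\mathbf E\|x_t-x^*\|\le\mathbf E\|x_0-x^*\|+3t\sqrt{d\eta_0}.$$

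Since $\alpha\underline\eta\ge r\delta/(8\kappa\sqrt d)$, inequality (1) gives $e_m\le1/K$ for some $m\le C(\kappa\sqrt d/\delta)\log(K\kappa dM/\delta)$. This proves the first claim.

For the second claim, Lemma 3.1(d) shows that a test at the new value of $\underline\eta$ fails with probability at most $K^{-2}$. Forcing these tests to pass changes $p_K$ by at most $1/K$, and the same argument applies. □

### 4.2 A matching lower bound

**Theorem 4.3.** *Let $d\ge2$, $\kappa\ge64/r$, $\zeta\in(0,1)$, $\eta_0\ge4\delta/(\kappa\sqrt d)$ and $y_0=0$. Use the exact test and either inner loop. For every $K\ge1$, there are a $C^\infty$ potential with $\mathbf I\preceq\nabla^2f\preceq\kappa\mathbf I$ and an initial law with $\mathbf E\|x_0-x^*\|\le2\sqrt d$ such that*

$$\mathrm{TV}(p_K,\pi)\ge c\,\min\Big\{1,\frac{\kappa\sqrt d}{\delta K}\Big\},$$

*where $c>0$ depends only on $r$. If $K\ge\kappa\sqrt d/\delta$, one can take $p_0=\pi$.*

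*Proof.* See Appendix A.3. □

The condition on $\eta_0$ only excludes initial step sizes that are already of the tuned order or smaller. For example, take $\eta_0=1$ and $\varepsilon<c$. Whatever $\zeta$ is used, guaranteeing error $\varepsilon$ on this class requires $K\ge c\kappa\sqrt d/\varepsilon$. Theorem 4.2 with $\zeta=\varepsilon/(2K)$ shows that $\widetilde O(\kappa\sqrt d/\varepsilon)$ iterations suffice.

The hard target is nearly Gaussian, with one slow coordinate whose relaxation time is of order $\kappa\sqrt d/\delta$. The test fails when this coordinate visits an interval of width about $1/K$. The chain then leaves that region more slowly than it would have otherwise, which puts excess mass there.

### 4.3 A lower bound for individual targets

The preceding target depends on $K$ and places the test close to its threshold. With the $n$-sample test, no such tuning is needed.

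**Theorem 4.4.** *Let $f\in C^2(\mathbb R^d)$ be strongly convex and smooth, and suppose that the largest eigenvalue of $\nabla^2f(x)$ is not constant in $x$. For every $n\ge1$ there is $\zeta_0=\zeta_0(f,n)>0$ with the following property. Run the decreasing sampler with the $n$-sample test, either inner loop, any $\zeta\le\zeta_0$, and any $r$, $\eta_0$ and $y_0$. If $x_0$ is deterministic or has law $\pi$, then*

$$\limsup_{K\to\infty}\ K\cdot\mathrm{TV}(p_K,\pi)=\infty.$$

*Proof.* See Appendix A.4. □

The hypothesis covers, for instance, logistic regression with nonzero covariates and a standard Gaussian prior. For the exact loop, Theorem 4.2 gives error $K^{-1+o(1)}$, so the exponent is optimal.

The proof uses the fact that a finite-sample test eventually fails at every step size. A small step size $h$ is abandoned around time $e^{\Gamma/h}$, for a constant $\Gamma>0$, and with high probability this happens outside a fixed region of low curvature. A Poisson equation shows that this single reduction creates errors whose *sum over time* is at least of order $1/h$. Delaying the reduction does not make that sum smaller.

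## 5 DIVERGENCE WITH INCREASING STEP SIZES

The two-way sampler can change its step size at a positive rate, so the effects of the changes can accumulate.

**Theorem 5.1.** *Let $r\le0.9$, $\zeta\in(0,1)$ and $\eta_0>0$. There is a nonconvex, $L$-smooth, $C^\infty$ potential on $\mathbb R^3$ with $LC_P\le C\log_2(6/\zeta)$ for which the following holds. From any start, the two-way sampler with the exact test and either inner loop uses only the step sizes $\eta_0$ and $r\eta_0$, and the first coordinate $s_k$ of $x_k$ satisfies*

$$\liminf_{k\to\infty}\frac{s_k}k\ge c\,\delta\sqrt{\eta_0}\qquad\text{almost surely}.$$

*Here $c,C>0$ depend only on $r$. In particular, $\mathrm{TV}(p_k,\pi)\to1$.*

*Proof.* See Appendix A.5. □

By Theorem 2.2, both $P_{\eta_0}$ and $P_{r\eta_0}$ converge geometrically on this target, so the divergence is caused by switching between them. The iterates eventually leave every bounded set. Weighting them by their step sizes, as one would to undo a time change, therefore cannot correct the error.

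The target acts as a ratchet. A weak periodic force has zero net effect under either fixed step size, but the two step sizes smooth it differently. A faint ripple in the potential makes the test select the smaller step size on only one part of each period, and the cancellation is lost.

## 6 CONCLUSIONS

Backtracking preserves the dependence of the proximal sampler on the condition number and the dimension, but changes its dependence on the accuracy from polylogarithmic to linear in $1/\varepsilon$. Allowing the step size to grow again can destroy convergence.

These are lower bounds for the samplers of Yuan et al. (2025), not for every algorithm that lacks knowledge of $L$. They use the threshold in Algorithm 2 of that paper, whereas its experiments use a larger one. Theorem 4.4 asserts a large error only along a subsequence of times. We leave open whether the two-way sampler can diverge with a finite-sample test or on a log-concave target.

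## References

Andrieu, C. and Moulines, É. On the ergodicity properties of some adaptive MCMC algorithms. *Annals of Applied Probability*, 16:1462–1505, 2006.

Atchadé, Y. and Wang, Y. On the convergence rates of some adaptive Markov chain Monte Carlo algorithms. arXiv:1207.6779, 2012.

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Biron-Lattes, M., Surjanovic, N., Syed, S., Campbell, T., and Bouchard-Côté, A. autoMALA: Locally adaptive Metropolis-adjusted Langevin algorithm. In *AISTATS*, 2024.

Brown, A. and Rosenthal, J. S. Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084, 2024.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. In *COLT*, 2022.

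Chimisov, C., Łatuszyński, K., and Roberts, G. O. Air Markov chain Monte Carlo. arXiv:1801.09309, 2018.

Fan, J., Yuan, B., and Chen, Y. Improved dimension dependence of a proximal algorithm for sampling. In *COLT*, 2023.

Guo, W., Yuan, B., He, Y., Liang, J., Tao, M., and Chen, Y. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.

Łatuszyński, K., Roberts, G. O., and Rosenthal, J. S. Adaptive Gibbs samplers and related MCMC methods. *Annals of Applied Probability*, 23:66–98, 2013.

Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. In *COLT*, 2021.

Leroy, A., Leimkuhler, B., Latz, J., and Higham, D. Adaptive stepsize algorithms for Langevin dynamics. arXiv:2403.11993, 2024.

Norris, J., Peres, Y., and Zhai, A. Surprise probabilities in Markov chains. arXiv:1408.0822, 2014.

Parrondo, J. M. R., Harmer, G. P., and Abbott, D. New paradoxical games based on Brownian ratchets. *Physical Review Letters*, 85:5226–5229, 2000.

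Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

Yuan, B., Fan, J., Liang, J., and Chen, Y. Proximal sampler with adaptive step size. In *AISTATS*, 2025.

## A Appendix

### A.1 Related work

Atchadé and Wang (2012) prove a $1/K$ rate for importance resampling MCMC and show that it is sharp on a two-point space. Their error comes from the empirical measure of an auxiliary chain. Brown and Rosenthal (2024) derive subgeometric lower bounds for arbitrary adaptation plans from the tails of the target, so their bounds also apply without adaptation. In our examples, every fixed exact kernel converges geometrically. Recent work on the proximal sampler develops other implementations and lower query costs (Chen et al., 2026; Guo et al., 2026), which is a separate question from the one studied here.

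It is well known that adaptation can break invariance. Łatuszyński et al. (2013) construct a transient adaptive Gibbs sampler on a countable space. Chimisov et al. (2018) give a rarely adapted chain that does not converge in law. Those examples design the adaptation rule to fail, whereas here the rule is given and only the target can be chosen. Biron-Lattes et al. (2024) and Leroy et al. (2024) add corrections to local step size selection in order to preserve the target.

Proposition 4.1 builds on the bound $\Pr_\pi(\tau=t)\le1/t$ for a hitting time $\tau$ (Norris et al., 2014, Proposition 1.7), extending the idea to successive kernels. Decomposing an adaptive chain with the Poisson equation is standard (Andrieu and Moulines, 2006). We use it to bound the adaptation term from below. The idea of rectifying fluctuations by switching dynamics comes from Brownian ratchets and Parrondo's games (Parrondo et al., 2000).

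### A.2 Proof of Lemma 3.1

(a) The Maurey–Pisier inequality (Pisier, 1986), with its constant rounded up to $2$, states that

$$\mathbf E\Phi(g_u(\xi)-\mathbf Eg_u)\le\mathbf E\Phi(2\langle\nabla g_u(\xi),\xi'\rangle)$$

for convex $\Phi$. Since $\|\nabla g_u(\xi)\|\le L\|\xi\|$, it gives $\mathbf Ee^{\pm tG}\le(1-4t^2L^2\eta^2)^{-d}$. At $t=1/(4L\eta\sqrt d)$ this yields $\mathbf Ee^{t|G|}\le4$. By Jensen's inequality, $\mathbf Ee^{t|G|/2}\le2$.

(b) The exact loop has weight proportional to $\mathbf E[e^G\mid\xi]$, which dominates the weight of the rejection loop. The TV distance is therefore at most $\mathbf E(e^G-2)_+/\mathbf Ee^G$. Symmetry of $G$ gives $\mathbf Ee^G\ge1$ and $\Pr(G>t)\le e^{-t/D}$ for $t>0$. Finally, $\int_2^\infty v^{-1/D}dv\le2^{1-1/D}$.

(c) The weight is at most $2$, and its mean is at least $\Pr(G\ge0)\ge1/2$.

(d) By Jensen's inequality, the empirical mean has $(\delta/D)$-th moment at most $\mathbf Ee^{|G|/D}\le2$. Apply Markov's inequality. □

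### A.3 Proof of Theorem 4.3

Constants depend only on $r$. Write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$.

**Step 1: a Gaussian at the threshold.** For $f_\lambda=s^2/2+\lambda\|z\|^2/2$ with $\lambda\ge1$, the variable $G$ equals

$$G_\lambda=\eta\Big(W_1+\lambda\sum_{i=2}^dW_i\Big).$$

The $W_i$ are independent and symmetric, with variance $1$ and moment generating function $(1-t^2)^{-1/2}$. Thus $D=\eta A(\lambda)$ for a continuous function $A$. The inequality $e^{|t|}\ge1+t^2/2$ and Lemma 3.1(a) give

$$\lambda\sqrt d/2\le A(\lambda)\le8\lambda\sqrt d.$$

Let $h$ be the smallest grid value that is at least $4\delta/(\kappa\sqrt d)$. Then $h<4\delta/(r\kappa\sqrt d)<1/32$ and $hA(2)\le\delta\le hA(\kappa/2)$. Choose $\lambda_0\in[2,\kappa/2]$ with $hA(\lambda_0)=\delta$.

At step size $h$, the function $\Psi_0(\lambda)=\mathbf Ee^{|G_\lambda|/\delta}$ is even and strictly convex on the open interval where it is finite, and it diverges at the endpoints. It follows that $\Psi_0(\lambda_0)=2$ and that $\Psi_0$ is finite and strictly increasing near $\lambda_0$.

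**Step 2: making the test fail on an interval.** Let $w=c_0/K$, where $c_0\le1/2$ is fixed in Step 3. Consider the potential $f_\lambda+\beta\varphi(s)$, with $\beta>0$ and $\varphi(s)=\sqrt{1+(s-1)^2}$. Let $\Psi_\beta(\lambda,u)$ be $\mathbf Ee^{|G|/\delta}$ at step size $h$ when the center has first coordinate $u$.

The perturbation changes $G$ by at most $2\beta|\xi_1-\xi_1'|$. By dominated convergence,

$$\frac{\Psi_\beta(\lambda,u')-\Psi_0(\lambda)}\beta\to J(u)\qquad\text{as }(\beta,\lambda,u')\to(0,\lambda_0,u).$$

To compute $J$, set $q(|\xi_1'|)=\mathbf E[\mathrm{sgn}(G_{\lambda_0})e^{|G_{\lambda_0}|/\delta}\mid\xi_1']$. This function is strictly increasing and has mean zero. Exchanging $\xi$ with $\xi'$ and symmetrizing in the sign of $\xi_1'$ gives

$$\begin{aligned}\delta J(u)&=\mathbf E\big[\big(\varphi(u+|\xi_1'|)+\varphi(u-|\xi_1'|)-2\varphi(u)\big)\,q(|\xi_1'|)\big]\\&=\int_0^\infty\Big(\int_{u-a}^{u+a}\varphi''\Big)\,\mathbf E\big[q(|\xi_1'|)\mathbf 1_{|\xi_1'|>a}\big]\,da.\end{aligned}$$

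The last expectation is positive. Since $\varphi''(s)$ is a strictly decreasing function of $|s-1|$, so is $J(s)$.

For small $\beta$, the intermediate value theorem provides $\lambda_\beta\to\lambda_0$ with $\Psi_\beta(\lambda_\beta,1+w)=2$. The Hessian of $f_{\lambda_\beta}+\beta\varphi$ lies between $\mathbf I$ and $\kappa\mathbf I$. By Lemma 3.1(a) and the triangle inequality, $D/\eta\to A(\lambda_0)$ uniformly in $(y,\eta)$. Hence, for small $\beta$, the test always fails at step sizes at least $h/r$ and always passes at $rh$.

Now fix $y$, and let $u$ be its first coordinate divided by $1+h$. At step size $h$ the test statistic equals

$$2+\beta\big(J(u)-J(1+w)\big)+o(\beta).$$

The test therefore eventually fails if $|u-1|<w$ and eventually passes if $|u-1|>w$.

Start from $p_0=\pi$. As $\beta\to0$, the joint density of $(x_0,y_1,x_1,\dots,y_K,x_K)$ converges almost everywhere. By Scheffé's lemma it converges in TV, and so does the target. It suffices to prove the lower bound for the limit process.

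In that process the target is Gaussian, and the first coordinates satisfy

$$u_k=\frac{s_{k-1}+\sqrt{\eta_k}Z_k}{1+\eta_k},\qquad s_k=u_k+\xi_k,\qquad s_0\sim\mathcal N(0,1).$$

The $Z_k$ are standard Gaussian. Given $\eta_k$, the scalar $\xi_k$ is independent of the past and of $Z_k$, is symmetric, and has variance at most $4\eta_k$. The step size equals $h$ up to and including the time $\tau=\min\{k\ge1:|u_k-1|<w\}$, and equals $rh$ afterwards.

**Step 3: the time of the reduction.** Assume $K\ge\kappa\sqrt d/\delta$, so that $K\ge4/h$. Let $(\bar u_k,\bar s_k)$ agree with $(u_k,s_k)$ up to time $\tau$ and keep step size $h$ forever. Put $\rho=1/(1+h)$.

The variable $\bar u_k$ is the sum of two independent centered terms. One is Gaussian with variance $\rho^{2k}+(1-\rho^{2k})/(2+h)\in[1/3,1]$. The other has variance at most $2$. The density of $\bar u_k$ on $[0,2]$ therefore lies between a constant $c_1>0$ and $1$.

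Given $\bar u_i$, the variable $\bar u_{i+l}$ contains an independent Gaussian of variance $(1-\rho^{2l})/(2+h)\ge c\min(1,hl)$. Subtracting the probabilities of repeated visits, we get for $1\le k\le K$

$$2w\ge\Pr(\tau=k)\ge2c_1w-Cw^2\sum_{l=1}^K\big(1+(hl)^{-1/2}\big)\ge2c_1w-3Cw^2K\ge c_1w,\tag{2}$$

provided that $c_0$ is small enough.

**Step 4: a distinguishing function.** Let $t\in(0,1)$ and $\rho_1=1/(1+rh)$. On $\{\tau=K-l\}$ we have $s_K=\rho_1^lu_\tau+R$, where $R$ is conditionally symmetric with bounded variance. Hence

$$\mathbf E[\sin(ts_K)\mid\tau=K-l,\ u_\tau]=\sin(t\rho_1^lu_\tau)\,\mathbf E\cos(tR)=t\rho_1^lu_\tau\big(1+O(t^2)\big).$$

The same holds for $\bar s_K$ with $\rho$ in place of $\rho_1$. Moreover, $s_K=\bar s_K$ on $\{\tau>K\}$, and $\mathbf E\sin(t\bar s_K)=0$ by symmetry. Subtracting, and using (2) and $u_\tau\in[1/2,3/2]$,

$$\mathbf E\sin(ts_K)\ge tw\Big(\frac{c_1}2\sum_{l=0}^{K-1}(\rho_1^l-\rho^l)-Ct^2\sum_{l\ge0}\rho_1^l\Big).$$

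The terms with $1/(2h)\le l\le1/h$ show that the first sum is at least $c/h$. The second sum is at most $C/h$. For a small constant $t$, we obtain $\mathbf E\sin(ts_K)\ge c/(hK)$. Under the Gaussian target this expectation is zero, which proves the bound.

Finally, suppose $K<\kappa\sqrt d/\delta$. Use $f_{\lambda_0}$ itself, and start from $\pi$ shifted by $1$ in the first coordinate. The step size is $h$ throughout and $hK<4/r$. Then $s_K=\rho^K+R$ with $R$ symmetric of bounded variance, so $\mathbf E\sin(ts_K)\ge c$ for a small constant $t$. □

### A.4 Proof of Theorem 4.4

Assume $x^*=0$. Step sizes range over grid values $\eta\le\eta_0$. Constants may depend on all fixed parameters, but not on the step size or the time.

**Step 1: the probability of a failed test.** Collect the $2n$ Gaussian displacements of a test in a vector $\Xi\in\mathbb R^{2nd}$. The set of pairs $(u,\Xi)$ for which the test fails is open and does not depend on $\eta$. Let $\Gamma$ be the infimum of $\|\Xi\|^2/2$ over this set.

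By hypothesis, there are $\lambda_1<\lambda_2$, an open ball $B$ and a point $u_2$ with two properties. First, $\nabla^2f\preceq\lambda_1\mathbf I$ on the ball with the same center as $B$ and twice its radius. Second, $\nabla^2f(u_2)$ has an eigenvalue above $\lambda_2$. Let $\Gamma_B$ be the infimum above restricted to $u\in B$, and let $\ell=\delta\log(n+1)$. For small $\zeta$,

$$0<\ell/L\le\Gamma\le\ell/\lambda_2<\ell/\lambda_1\le\Gamma_B.$$

Indeed, the inequality $\sum_i(e^{t_i}-1)\le e^{\sum_it_i}-1$ for $t_i\ge0$ shows that failure requires $\sum_i|G_i|>\ell$. Together with $|G_i|\le g_u(\xi_i)+g_u(\xi_i')$, this gives both lower bounds. For the upper bound, take $u=u_2$, one displacement of length $\sqrt{2\ell/\lambda_2}$ along the top eigenvector, and all other displacements zero.

Chi-squared tails now give, uniformly in $u$ as $\eta\to0$,

$$\Pr(\text{fail})\le e^{-(\Gamma-o(1))/\eta},\qquad\Pr(\text{fail})\le e^{-(\Gamma_B-o(1))/\eta}\quad\text{if }u\in B.\tag{3}$$

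By openness, for each $\theta>0$ there is an open ball $O$ such that

$$\Pr(\text{fail})\ge c\,e^{-(1+\theta/2)\Gamma/\eta}\quad\text{if }u\in O.\tag{4}$$

Decrease $\zeta_0$ so that $5\Gamma\le(\log2)/(8L\sqrt d)$. By Lemma 3.1,

$$\text{the two inner loops differ by at most }Ce^{-5\Gamma/\eta}\text{ in TV}.\tag{5}$$

**Step 2: moments.** For either loop, the weight defining $\nu$, divided by its value at $\xi=0$, lies between $e^{-g_u(\xi)}$ and $1$. By Jensen's inequality,

$$e^{-L\|\xi\|^2/2}\le\frac{d\nu}{d\gamma_\eta}(\xi)\le e^{Ld\eta/2}.\tag{6}$$

Also $\|y\|/(1+L\eta)\le\|u\|\le\|y\|/(1+\alpha\eta)$. Let $V(x)=e^{a\|x\|^2}$ with $a>0$ small, and let $x^+$ be the next iterate from $x$ at step size $\eta$. Two applications of

$$\int V(v+\xi)\,\gamma_\eta(d\xi)=(1-2a\eta)^{-d/2}e^{a\|v\|^2/(1-2a\eta)}$$

(the second with a smaller $a$) give

$$\mathbf EV(x^+)\le e^{\eta(C-c\|x\|^2)}V(x)\le(1-c'\eta)V(x)+C'\eta.\tag{7}$$

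Put $M_K=\max_{k\le K}\|x_k\|$. From (7) and (3),

$$\mathbf Ee^{aM_K^2}\le CK^2,\qquad\Pr(\eta_K<\eta)\le CKe^{-\Gamma/(2\eta)}.\tag{8}$$

These bounds remain true if the type of inner loop is switched during the run.

**Step 3: the Poisson equation.** Fix a nonzero smooth function $\chi\ge0$ with compact support in $B$, at distance $b>0$ from $B^c$. Define

$$\psi=\chi-\pi(\chi),\qquad\phi=\langle\nabla f,\nabla\psi\rangle-\Delta\psi,\qquad v_\eta=\sum_{m\ge0}P_\eta^m\phi.$$

Both $\psi$ and $\phi$ are bounded with $\pi$-mean zero. The series converges by (1), and $v_\eta-P_\eta v_\eta=\phi$. We claim that

$$\|\psi-P_\eta\psi-\eta\phi\|_\infty\le C\eta^{3/2}.$$

Write $x^+-x=\sqrt\eta Z-\eta\nabla f(u)+\xi$, with $Z$ standard Gaussian and $\xi\sim\nu$. By (6), $|d\nu/d\gamma_\eta-1|\le C(\eta+\|\xi\|^2)$. For $x$ in a fixed ball, the increment thus has mean $-\eta\nabla f(x)+O(\eta^{3/2})$, second moment matrix $2\eta\mathbf I+O(\eta^{3/2})$, and third absolute moment $O(\eta^{3/2})$. Taylor's formula proves the claim there. Outside a large enough ball, $\chi$ and $\phi$ vanish, and reaching $\mathrm{supp}\,\chi$ requires $\|\sqrt\eta Z\|+\|\xi\|\ge1$. This has probability $O(\eta^{3/2})$, so the claim holds everywhere.

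The function $\psi-P_\eta\psi-\eta\phi$ has $\pi$-mean zero. Apply $\sum_mP_\eta^m$ to it, using (1) and $\mathrm{TV}\le1$. This gives

$$|\eta v_\eta(x)-\psi(x)|\le C\sqrt\eta\,\log(2+\|x\|+1/\eta).\tag{9}$$

**Step 4: isolating one reduction.** Fix $\theta\in(0,1)$ so small that

$$(1+\theta)\Gamma<\min(\Gamma_B,\ \Gamma/r,\ \Gamma+b^2/4),\qquad r(1+\theta/2)<1-\theta.$$

Let $h\to0$ along the grid, and put $K_\pm=\lfloor e^{(1\pm\theta)\Gamma/h}\rfloor$ and $m=\lceil h^{-4}\rceil$.

Consider any state with $\|x\|\le1/h$ and step size $\eta\ge h$. We claim that a reduction occurs within $m$ iterations with probability at least $ce^{-(1+\theta/2)\Gamma/\eta}$. Until its first reduction, the sampler follows the chain with fixed step size $\eta$. By (7), after $\lceil m/2\rceil$ steps that chain lies in a fixed ball with probability at least $1/2$. There are then two cases.

- If $\eta$ is below a small constant, run $\lceil\eta^{-2}\rceil$ further steps. By (1) and (5), the law is then within $\pi(O)/4$ of $\pi$. The next center lies in $O$ with probability at least $\pi(O)/2$, because $u-x\to0$ in probability as $\eta\to0$ when $x\sim\pi$.
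- For the finitely many other $\eta$, the next center already lies in $O$ with probability at least $c$, because $y$ is Gaussian and $y\mapsto u$ is a homeomorphism.

The claim follows from (4).

There are $N=O(\log(1/h))$ grid values in $[h,\eta_0]$. If $\eta_K\ge\eta'\ge h$, then one of $N$ disjoint stretches of $m\lfloor K/(Nm)\rfloor$ iterations contains no reduction. Therefore

$$\Pr(\eta_K\ge\eta',\ M_K\le1/h)\le N\big(1-ce^{-(1+\theta/2)\Gamma/\eta'}\big)^{\lfloor K/(Nm)\rfloor}.$$

For $(K,\eta')=(K_-,h/r)$ and for $(K,\eta')=(K_+,h)$, this is at most $\exp(-e^{c/h})$. With (8), we get

$$\Pr(\eta_{K_-}>h)+\Pr(\eta_{K_+}>rh)+\Pr(M_{K_+}>1/h)=o(1/K_+).\tag{10}$$

By (5) and (10), switching to the exact loop after time $K_-$ changes the law of the trajectory up to $K_+$ by $o(1/K_+)$. From now on we work with the switched process.

Let $E$ be the event that

$$M_{K_+}\le1/h,\qquad\eta_{K_-}=h,\qquad\eta_{K_+}=rh,\qquad x_\tau\notin\mathrm{supp}\,\chi,$$

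where $\tau$ is the last index with $\eta_\tau=h$. Apart from the events in (10), $E$ can fail only in the following ways. We bound each by (3) and a union bound over time.

1. A test at step size $h$ fails by time $K_-$. This has probability at most $K_-e^{-(\Gamma-o(1))/h}$.
2. A test at step size $rh$ fails by time $K_+$. This has probability at most $K_+e^{-(\Gamma-o(1))/(rh)}$.
3. A test at step size $h$ with center in $B$ fails by time $K_+$. This has probability at most $K_+e^{-(\Gamma_B-o(1))/h}$.
4. For some $k<K_+$ with $\eta_k=h$, the point $x_k$ is at distance at least $b$ from its center and the test at $(y_k,h)$ fails. These two events are conditionally independent given $(y_k,\eta_k)$. By (6), the probability is at most $K_+e^{-(\Gamma+b^2/4-o(1))/h}$.

By the choice of $\theta$, we conclude that $\Pr(E^c)\le e^{-c/h}$.

**Step 5: the accumulated error.** Define

$$S=\sum_{k=K_-+1}^{K_+}\big(v_{\eta_k}(x_{k-1})-v_{\eta_k}(x_k)\big).$$

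The Poisson equation gives

$$\mathbf ES=\sum_{k=K_-}^{K_+-1}\mathbf E\phi(x_k).\tag{11}$$

The sum $S$ telescopes on each stretch of constant step size. By (9), $|S|\le C(1+M_{K_+})/\eta_{K_+}$. By (8), $\mathbf ES^2$ is at most polynomial in $1/h$. The Cauchy–Schwarz inequality then gives $\mathbf E[|S|\mathbf 1_{E^c}]\to0$.

On $E$ we have $S=v_h(x_{K_-})-v_h(x_\tau)+v_{rh}(x_\tau)-v_{rh}(x_{K_+})$ and $\psi(x_\tau)=-\pi(\chi)$. Using (9) again,

$$h\,\mathbf ES=\mathbf E\psi(x_{K_-})-\frac1r\mathbf E\psi(x_{K_+})-\Big(\frac1r-1\Big)\pi(\chi)+o(1).\tag{12}$$

Suppose that the original sampler satisfies $\mathrm{TV}(p_k,\pi)\le A/k$ for some $A$ and all $k\ge1$. For small $h$, the switched process satisfies this with $A+1$ on $[K_-,K_+]$. The two expectations on the right of (12) then tend to zero. Since $h\log(K_+/K_-)\to2\theta\Gamma$, comparing (11) with (12) yields

$$\Big(\frac1r-1\Big)\pi(\chi)\le4\|\phi\|_\infty(A+1)\,\Gamma\theta.$$

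The left side is positive and $\theta$ can be arbitrarily small, which is a contradiction. □

### A.5 Proof of Theorem 5.1

By rescaling space, assume $\eta_0=1$. Constants depend only on $r$. We choose a large integer $N$, also depending only on $r$. Constants in Steps 1–3 do not depend on $N$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-3/4]$ and to $0$ on $[-1/2,\infty)$. Set

$$w(s)=\frac4N\chi(\cos s)\sin(Ns),\qquad F(s)=\frac{\sin s}{20}+w(s)+\frac{\sqrt{1+s^2}}N.$$

Then $|F'|\le C$ and $|F''|\le CN$. Put $t=N^{-2}$ and $\beta=\delta t$, and define $\Lambda=1/2-O(t^2)$ by $1/(1-\Lambda)=2-2t^2$. The potential is

$$f(s,z)=\beta F(s)+\frac{\delta\Lambda}2\|z\|^2,\qquad(s,z)\in\mathbb R\times\mathbb R^2.$$

For large $N$ it is $\delta$-smooth. The function $\beta F(s)$ differs from $\beta|s|/N$ by a bounded amount, and the Laplace density with rate $\beta/N$ has Poincaré constant $4N^2/\beta^2$. Bounded perturbation and tensorization (Bakry et al., 2014, Chapter 4) give $C_P\le CN^6/\delta^2$, which is the claimed bound on $LC_P$.

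Below, $y,u,\xi,\xi'$ denote first coordinates. Neither the test nor the evolution of the first coordinate depends on the current value of $z$. The center satisfies $u=y-\eta\beta F'(u)$, so $|u-y|\le C\beta$.

**Step 1: the selected step sizes.** Let $g(\xi)=F(u+\xi)-F(u)-F'(u)\xi$ and $G_1=g(\xi')-g(\xi)$. Half the squared norm of a standard planar Gaussian is a standard exponential variable. Therefore

$$G/\delta=\eta\Lambda Y+tG_1,$$

where $Y$ has density $e^{-|v|}/2$ and is independent of $G_1$. Moreover, $G_1$ is symmetric and $|G_1|\le C|\xi-\xi'|$.

At step size $1/r$, Jensen's inequality gives $\mathbf Ee^{|G|/\delta}\ge\mathbf Ee^{\Lambda|Y|/r}>2$. This test always fails.

For $0<\sigma<1$, direct integration gives $\mathbf Ee^{|\sigma Y+v|}=(e^{|v|}+\sigma e^{-|v|/\sigma})/(1-\sigma^2)$. Expanding in $v$, we get for $\eta\in\{r,1\}$

$$\mathbf Ee^{|G|/\delta}=\frac1{1-\eta\Lambda}+\frac{t^2\,\mathbf EG_1^2}{2\eta\Lambda(1-\eta\Lambda)}+O(t^3).$$

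At $\eta=r$ this is below $2$, so that test always passes. At $\eta=1$ it equals $2+2t^2(\mathbf EG_1^2-1)+O(t^3)$, and

$$\|G_1+w'(u)(\xi'-\xi)\|_{L^2}\le2\sqrt2\Big(\frac1{20}+\frac1N\Big)+\frac8N\le\frac12.$$

The test at step size $1$ thus passes if $w'(u)=0$ and fails if $|w'(u)|\ge2$.

Let $\mathcal S$ be the set of $y$ at which this test fails. Since $|u-y|\le C\beta$ and $|w'(u)-w'(y)|\le C/N$,

$$\mathcal S_0:=\{y:\cos y\le-3/4,\ |\cos Ny|\ge3/4\}\ \subset\ \mathcal S\ \subset\ \{y:\cos y\le0\}.\tag{13}$$

By induction, $\eta_{k+1}=r$ if $y_k\in\mathcal S$, and $\eta_{k+1}=1$ otherwise.

**Step 2: one iteration.** Fix $\eta\in\{r,1\}$. Let $\Theta(v)=e^v$ for the exact loop and $\Theta(v)=\min(e^v,2)$ for the rejection loop. Put

$$H(v)=\mathbf E\,\Theta(\delta\eta\Lambda Y+v),\qquad\theta_\eta=H'(0)/H(0)\in[0,1].$$

We have $H(0)\ge1/2$. The density of $\delta\eta\Lambda Y$ is at most $C/\delta$, so $|H''(v)|\le Ce^{|v|}/\delta$. For the exact loop, $\theta_\eta=1$. For the rejection loop,

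$$H(0)-H'(0)=2\Pr(\delta\eta\Lambda Y>\log2)\le2^{-2/\delta}\le1/36.$$

In both cases $\theta_\eta\ge17/18$.

The first coordinate of the displacement has density proportional to $\mathbf E[H(\beta G_1)\mid\xi]$ with respect to $\gamma_\eta$. After normalization, this density is

$$1-\theta_\eta\beta\big(g(\xi)-\mathbf E_{\gamma_\eta}g\big)+O(\beta te^{|\xi|}).$$

Gaussian integration by parts, followed by replacing $u$ with $y$, gives for the next iterate $s^+$

$$\mathbf E[s^+\mid y]=y-\beta\eta\big[(1-\theta_\eta)F'(y)+\theta_\eta(\gamma_\eta*F')(y)\big]+O(\beta/N).$$

The same density gives

$$\mathbf E[\cos s^+\mid y]=e^{-\eta/2}\cos y+O(\beta).\tag{14}$$

Since $|\gamma_\eta*w'|\le C\|w\|_\infty$, we have $(\gamma_\eta*F')(s)=\frac1{20}e^{-\eta/2}\cos s+O(1/N)$. Averaging over $y\sim\mathcal N(s,\eta)$ yields

$$\mathbf E[s^+-s\mid s]=-\frac\beta{20}(1-e^{-\eta})\,b_\eta\cos s+O(\beta/N),$$

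$$\mathbf E[\cos s^+\mid s]=e^{-\eta}\cos s+O(\beta),$$

where

$$b_\eta=\frac{\eta\big[(1-\theta_\eta)e^{-\eta/2}+\theta_\eta e^{-\eta}\big]}{1-e^{-\eta}}.$$

This coefficient differs between the two step sizes. Indeed, since $r\le0.9$,

$$b_r\ge\frac r{e^r-1}>0.616,\qquad b_1\le\frac{e^{-1/2}+17e^{-1}}{18(1-e^{-1})}<0.604.$$

**Step 3: the drift.** Define $U(s)=s-\frac\beta{20}b_1\cos s$ and $\Delta_k=U(s_{k+1})-U(s_k)$. Let $\mathcal F_k$ be the history through $(y_k,x_k)$, which determines $\eta_{k+1}$. The correction in $U$ cancels the leading drift at step size $1$, leaving

$$\mathbf E[\Delta_k\mid\mathcal F_k]=-\frac\beta{20}(1-e^{-r})(b_r-b_1)\,\mathbf 1_{\mathcal S}(y_k)\cos s_k+O(\beta/N).$$

By (14) and (13), for $k\ge1$,

$$\begin{aligned}\mathbf E[\mathbf 1_{\mathcal S}(y_k)\cos s_k\mid\mathcal F_{k-1}]&=e^{-\eta_k/2}\,\mathbf E[\mathbf 1_{\mathcal S}(y_k)\cos y_k\mid\mathcal F_{k-1}]+O(\beta)\\&\le-\tfrac34e^{-1/2}\Pr(y_k\in\mathcal S_0\mid\mathcal F_{k-1})+O(\beta).\end{aligned}$$

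The set $\mathcal S_0$ has the same period as the cosine, and its measure in each period is bounded below for large $N$. Every Gaussian of variance $r$ or $1$ therefore gives it mass at least $c$. For large $N$, we conclude that

$$\mathbf E[\Delta_k\mid\mathcal F_{k-1}]\ge c\beta.$$

The variables $\Delta_k-\mathbf E[\Delta_k\mid\mathcal F_{k-1}]$ have bounded second moments. They form one martingale difference sequence along even $k$ and another along odd $k$. The strong law for martingales gives $\liminf_kU(s_k)/k\ge c\beta$ almost surely. Since $U(s)-s$ is bounded and $\beta=\delta/N^2$, the theorem follows. □
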